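# The Exact Empirical Risk Exponent for Interpolation under Concentrated Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Under interpolation, private gradient descent with decaying noise was recently shown to reach empirical risk $\exp(-\tilde\Theta(n^2\epsilon^2/p))$ with $n$ records and $p$ parameters. We determine the best possible exponent, including its leading constant, under $\rho$-zero-concentrated differential privacy (zCDP), the guarantee that this algorithm provides. Consider a smooth, possibly non-convex model with $k$ outputs whose loss satisfies a local Polyak–Łojasiewicz (PL) condition with condition number $\kappa$. We show that the optimal risk is
$$\exp\Big(-(2+o(1))\,\frac{\rho n^2}{\kappa^2k}\Big).$$
The parameter count does not appear. It only sets a threshold $n=\tilde\Theta(\kappa\sqrt{p/\rho})$ above which this rate holds. The threshold is unavoidable in general and is absent for linear least squares. For scalar outputs, the resulting $(\epsilon,\delta)$-private risk is $\exp(-\Omega(n^2\epsilon^2/(\kappa^2\ln(1/\delta))))$, which enlarges the known exponent by a factor of at least order $p$. For losses that are only assumed smooth, we obtain the exact exponent $2\rho n^2/(\kappa^2p)$ under strong convexity, and the same exponent up to a constant under the local PL condition. All upper bounds are attained by a first-order method with polynomially many steps.

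## 1 Introduction

Models trained on personal data can reveal their training records. The usual protection is differentially private gradient descent (DP-GD), which bounds the contribution of each record and adds Gaussian noise (Bassily et al., 2014; Abadi et al., 2016). On general problems, the noise leaves an excess risk that is polynomial in $1/n$.

Much smaller risk is possible when the model fits the data exactly, since all sample-wise gradients then vanish at a solution. Anonymous (2026) exploits this by shrinking the noise and the clipping threshold geometrically. The resulting algorithm, ND-DP-GD, has risk $\exp(-\tilde\Theta(n^2\epsilon^2/p))$. This bound has three limitations. Its exponent is divided by the number of parameters, although interpolating models tend to be large. Its local non-convex version needs an Aiming condition in addition to the PL condition. It also comes with no lower bound.

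**Table 1:** Exponents $\mathcal E$ in risk bounds $e^{-\mathcal E}$. Here $N=n\sqrt{2\rho}/\kappa$, which corresponds to $N^2=n^2\epsilon^2/(32\kappa^2\ln(1/\delta))$. The first row is the privacy term of a population bound.

| Analysis | Exponent | Conditions besides smoothness and interpolation |
|---|---|---|
| Asi et al. (2022) | $\tilde\Theta(N/\sqrt p)$ | Convexity, quadratic growth |
| Anonymous (2026) | at most $N^2/(8\kappa p)$ | Strong convexity or PL |
| Anonymous (2026) | at most $\theta^2N^2/(64p)$ | Local PL, $\theta$-Aiming |
| Theorem 3.2 | $(1-o(1))N^2/p$ | Strong convexity |
| Theorem 4.2 | $N^2/(700p)$ | Local PL |
| **Theorem 4.5** | $(1-o(1))N^2/k$ | Local PL, smooth model with $k$ outputs |
| Theorem 5.1 (every zCDP algorithm) | at most $(1+o(1))N^2/k$ | Least squares with $k\le p$ outputs |

This paper addresses all three limitations. Our main finding is that the relevant dimension is the number of outputs of the model. The injected noise displaces the iterate in all $p$ directions, but near a solution the gradient of one record responds to only $k$ of them. The privacy cost of a record depends on its own gradient alone, so the other directions cost it nothing.

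To obtain the leading constant as well, we bound the contribution of each record over the whole run instead of at each step. The total contribution concentrates around its mean, so almost none of the privacy budget is held in reserve.

Our contributions are the following.

- Under the strong convexity hypotheses of Anonymous (2026, Theorem 3.6), we enlarge the exponent by a factor of order $\kappa$ and reach the optimal constant. Under the local PL condition we reach the optimal order without Aiming.
- For smooth non-convex models with $k$ outputs, we replace $p$ by $k$ in the exponent, again with the optimal constant.
- We prove matching lower bounds for all zCDP algorithms, both on the exponent and, up to logarithms, on the sample size at which it takes effect.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $H^+$ for the pseudo-inverse. The Rényi divergence of order $\lambda$ is $\mathrm D_\lambda$. Tildes hide logarithmic factors.

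**Organization.** Section 2 gives the setting. Section 3 presents the algorithm and the strongly convex case. Section 4 treats non-convex models, and Section 5 gives the lower bounds. Proofs are in the appendices.

### 1.1 Related Work

**Risk bounds under privacy.** Polynomial rates are known for convex and PL losses (Bassily et al., 2014; Wang et al., 2017). Song et al. (2021) replace $p$ by the rank of the design for generalized linear models. Cortild & Cartis (2026) use the rank of the sample-wise Hessians in objective perturbation, also with polynomial rates. The closest works are Anonymous (2026), whose geometric noise decay we keep, and Asi et al. (2022), who earlier obtained near-exponential rates for convex interpolation and a lower bound for pure privacy. For a fixed $\delta>0$, stability-based mechanisms (Dwork & Lei, 2009) can release exact solutions of structured problems such as linear systems (Kaplan et al., 2024). Theorem 5.1 rules this out under zCDP.

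**Techniques.** The cumulative budget is the individual Rényi filter of Feldman & Zrnic (2021), who also applied it to gradient descent. Our warm start uses recursive momentum (Cutkosky & Orabona, 2019). Private variance reduction appears in Tran & Cutkosky (2022), Arora et al. (2023) and, under PL-type conditions, Menart et al. (2024). Brown et al. (2024) bound sample-wise gradients in linear regression through the Gaussian law of the unclipped iterates, and our local analysis extends that idea to non-linear models. Repeatedly rescaling the current error under a total energy constraint is the principle of the feedback code of Schalkwijk & Kailath (1966). Our lower bounds are packing arguments in the manner of Bun & Steinke (2016).

## 2 Background

A dataset $\mathcal D$ has $n$ records. Record $i$ determines a differentiable loss $\ell_i:\mathbb R^p\to[0,\infty)$, typically $\ell_i(w)=\ell(f(w;x_i),y_i)$. The empirical risk is $\mathcal L=\frac1n\sum_i\ell_i$. A *null record* has loss identically zero. Two datasets are *adjacent* if one arises from the other by making one record null.

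**Definition 2.1 (zCDP; Bun & Steinke, 2016).** A mechanism $\mathcal M$ is $\rho$-zCDP if $\mathrm D_\lambda(\mathcal M(\mathcal D)\,\|\,\mathcal M(\mathcal D'))\le\lambda\rho$ for all $\lambda>1$ and all adjacent $\mathcal D,\mathcal D'$.

We use three facts from Bun & Steinke (2016). The parameters $\rho$ add under adaptive composition. Datasets joined by a chain of $m$ adjacent pairs satisfy the definition with $m^2\rho$. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$. These facts also hold when adjacency means replacing one record by another.

### 2.1 Smoothness and Interpolation

Fix an initial point $w_0$. Let $\mathcal B$ be the open ball of radius $R\in(0,\infty]$ around it, and let $\mathcal S=\{w\in\mathcal B:\mathcal L(w)=0\}$. Interpolation means $\mathcal S\ne\emptyset$. Since the losses are non-negative, every $\nabla\ell_i$ vanishes on $\mathcal S$.

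**Assumption 2.2 (Smoothness).** Each $\nabla\ell_i$ is $\beta$-Lipschitz on $\mathcal B$, and $\mathcal L(w_0)\le L_0$.

Below, $\mu\in(0,\beta]$ is a strong convexity or PL constant. The point $w_0$ and the constants in all assumptions are public. We set
$$\kappa=\frac\beta\mu,\qquad D=\sqrt{\frac{2L_0}{\mu}},\qquad N=\frac{n\sqrt{2\rho}}{\kappa}.$$

For a target $(\epsilon,\delta)$, ND-DP-GD runs $T$ steps with noise multiplier $\sigma=\sqrt{32T\ln(1/\delta)}/\epsilon$. It is therefore $\rho$-zCDP with
$$\rho=\frac{T}{2\sigma^2}=\frac{\epsilon^2}{64\ln(1/\delta)}.\tag{1}$$
The proof of Theorem 3.6 in Anonymous (2026) gives risk $L_0e^{-\mu\eta T/2}$ with a step size $\eta\le\mu^2n^2/(4\beta^3\sigma^2p)$. Its exponent is thus at most $N^2/(8\kappa p)$. The same substitution in Theorem 4.4 of that paper gives the third row of Table 1.

## 3 The Exact Exponent in Classical Settings

### 3.1 Noise decay with a cumulative budget

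Algorithm 1 measures the contribution of each record in units of the current noise level. A record is clipped only when the sum of its squared contributions would exceed $2\rho$. With $a=0$, the algorithm is noisy gradient descent.

> **Algorithm 1: Budgeted noise-decay DP-GD**
>
> **Input:** start $w_0$, steps $T$, step size $\eta$, momentum $a\in[0,1)$, noise levels $(\sigma_t)$, budget $\rho$.
>
> Set $v_{-1}=0$. For every $i$, set $g_i^{(-1)}=0$ and $B_i=2\rho$. For $t=0,\dots,T-1$:
>
> 1. Compute $g_i^{(t)}=\nabla\ell_i(w_t)$ and $s_i^{(t)}=(g_i^{(t)}-ag_i^{(t-1)})/(n\sigma_t)$.
> 2. Clip $s_i^{(t)}$ to norm at most $\sqrt{B_i}$, obtaining $\tilde s_i^{(t)}$. Set $B_i\leftarrow B_i-\|\tilde s_i^{(t)}\|^2$.
> 3. Set $o_t=\sum_i\tilde s_i^{(t)}+\xi_t$, with fresh $\xi_t\sim\mathcal N(0,I_p)$.
> 4. Set $v_t=av_{t-1}+\sigma_to_t$ and $w_{t+1}=w_t-\eta v_t$.
>
> **Return** $w_T$.

The *plain schedule* for a pair $(N,d)$ is
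$$h=\frac1{\kappa+N},\quad q=\sqrt{1-h},\quad a=0,\quad \eta=\frac h\mu,\quad \sigma_t=\frac{\mu d\,q^{t+1}}{\sqrt h}.\tag{2}$$

The following heuristic motivates it. Under (2), the error divided by $dq^t$ has variance about one, or less, in each direction that affects the loss. A record that responds to $k$ directions then spends at most about $k\kappa^2h/n^2$ per step, while the logarithm of the risk falls by $h$. A budget of $2\rho$ should therefore buy the exponent $2\rho n^2/(\kappa^2k)=N^2/k$.

### 3.2 Risk and privacy guarantees

**Assumption 3.1 (Generalized strong convexity).** We have $R=\infty$, and $\mathcal S$ is a non-empty affine subspace of codimension $r\ge1$. The risk $\mathcal L$ is invariant under translations parallel to $\mathcal S$ and is $\mu$-strongly convex in the orthogonal directions.

The case $r=p$ is ordinary strong convexity with interpolation.

**Theorem 3.2 (Risk under strong convexity).** *Let Assumptions 2.2 and 3.1 hold. Let $\tau>0$ and $N\ge2+2\tau$. Run Algorithm 1 with the plain schedule for $(N,D)$ and $T=\lfloor (N-2-2\tau)^2/(rh)\rfloor$. With probability at least $1-2e^{-\tau^2/2}$,*
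$$\mathcal L(w_T)\le 2\kappa(\sqrt r+1+\tau)^2\,L_0\exp\Big(-\frac{(N-2-2\tau)^2}{r}\Big).$$

*Proof.* See Appendix B. □

Privacy needs none of the assumptions.

**Theorem 3.3 (Privacy).** *Algorithm 1 is $\rho$-zCDP, and it is $4\rho$-zCDP under replacement of a record. If $\rho$ is given by (1) and $\epsilon\le8\ln(1/\delta)$, it is $(\epsilon,\delta)$-DP under replacement.*

*Proof.* This is a case of the filter of Feldman & Zrnic (2021). Appendix C gives a direct proof. □

Our bounds and those of ND-DP-GD are thus compared at the same privacy level.

## 4 Empirical Risk for Over-parameterized Non-convex Models

We now drop convexity and require the PL inequality only near $w_0$. This is the PL\* condition of Liu et al. (2022). It implies interpolation, by Lemma A.1.

**Assumption 4.1 (Local PL).** We have $R\ge8D$, and $\|\nabla\mathcal L(w)\|^2\ge2\mu\mathcal L(w)$ for all $w\in\mathcal B$.

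Our first result uses no further structure.

**Theorem 4.2 (Risk under local PL).** *Let Assumptions 2.2 and 4.1 hold. Let $\tau>0$ and $N\ge180(\sqrt p+\tau)$. Put $h=1/(2\kappa)$ and $q=\sqrt{1-h}$. Run Algorithm 1 with*
$$\eta=\frac1\beta,\quad a=q^2,\quad\sigma_0=\frac{\mu D}{12(\sqrt p+\tau)},\quad\sigma_t=\sigma_0\sqrt h\,q^t\ \ (t\ge1),\quad T=\Big\lfloor\frac{N^2}{324\,ph}\Big\rfloor.$$
*With probability at least $1-3e^{-\tau^2/2}$, we have $\|w_T-w_0\|\le4D$ and*
$$\mathcal L(w_T)\le L_0\exp\Big(-\frac{N^2}{700\,p}\Big).$$

*Proof.* See Appendix D. □

The required radius is a constant multiple of $D$, whatever the noise level and condition number. By Theorem 5.1, the factor $p$ cannot be removed under these assumptions alone. To remove it, we use the fact that the losses come from a model.

**Assumption 4.3 ($(k,M)$-regularity).** Let $k\ge1$ and $M\ge0$. For each $z\in\mathcal S$ and each $i$, there is a symmetric matrix $H_i$ with $\|H_i\|_F^2\le k\beta^2$ such that, for all $w,w'\in\mathcal B$,
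$$\|\nabla\ell_i(w)-\nabla\ell_i(w')-H_i(w-w')\|\le M\max\{\|w-z\|,\|w'-z\|\}\,\|w-w'\|.$$

**Lemma 4.4.** *Given Assumption 2.2, Assumption 4.3 holds in each of the following cases.*

1. *$\ell_i(w)=\frac12\|f(w;x_i)-y_i\|^2$, where $f$ has $k$ outputs and its Jacobian is bounded by $\Lambda_1$ and $\Lambda_2$-Lipschitz on $\mathcal B$. Here $M=3\Lambda_1\Lambda_2$.*
2. *Each $\nabla^2\ell_i$ is $M$-Lipschitz on $\mathcal B$, and $\ell_i(w)=\ell(f(w;x_i),y_i)$, where $\ell\ge0$ and $f$ are $C^2$ and $f$ has $k$ outputs.*
3. *Each $\nabla^2\ell_i$ is $M$-Lipschitz on $\mathcal B$, and $k=p$.*

*Proof.* See Appendix E.1. □

In particular, a network with smooth activations, scalar labels and the square loss has $k=1$ on any bounded ball, at every width and depth.

Our main algorithm calls Algorithm 1 twice. Fix $\tau>0$ and define
$$Q=\kappa+N+p,\qquad J=\ln\max\Big\{1,\;Q^{10}D\Big(\frac M\mu+\frac1R\Big)\Big\}.$$
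Let $N_1=180(\sqrt{p(1+J)}+\tau)$ if $J>0$, and $N_1=0$ if $J=0$. Let $N_2=N-N_1$, and let $\rho_j=\rho N_j^2/N^2$ for $j=1,2$.

- **Warm start.** If $J>0$, run the method of Theorem 4.2 with budget $\rho_1$, so that $N_1$ takes the place of $N$. If $J=0$, stay at $w_0$.
- **Local phase.** From the resulting point, run Algorithm 1 with budget $\rho_2$, the plain schedule for $(N_2,De^{-J})$, and $T=\lfloor(N_2-5-2\tau)^2/(kh)\rfloor$.

**Theorem 4.5 (Main theorem).** *Suppose $N\ge N_1+10+2\tau$. The two-phase algorithm has the privacy guarantees of Theorem 3.3 and takes $O(N^2(\kappa+N))$ steps. Under Assumptions 2.2, 4.1 and 4.3, with probability at least $1-(n+5)e^{-\tau^2/2}$, its output $\hat w$ satisfies*
$$\mathcal L(\hat w)\le5\kappa^2(\sqrt k+3+\tau)^2\,L_0\exp\Big(-\frac{(N-N_1-5-2\tau)^2}{k}\Big).$$

*Proof.* See Appendix E. □

The parameter count enters only through the additive term $N_1=\tilde O(\sqrt p)$, and $M$ enters only through a logarithm. Risk $\alpha L_0$ is reached with
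$$n=\frac{\kappa}{\sqrt{2\rho}}\Big(\sqrt{k\ln(1/\alpha)}+\tilde O(\sqrt p)\Big)$$
records when $k\le p$. The PL bound for ND-DP-GD needs order $\kappa^{3/2}\sqrt{p\ln(1/\alpha)/\rho}$. For least squares with linear or random feature models, we can take $M=0$ and $R=\infty$. Then $N_1=0$, and the theorem does not involve $p$ at all.

**Remark 4.6.** Exponents that scale with $N^2$ require $\kappa\ll n\sqrt\rho$, so the records must be redundant. For a model with $k$ outputs, the Hessian $H$ of $\mathcal L$ at a solution satisfies $\mu\operatorname{rank}H\le\operatorname{tr}H\le k\beta$ (see Step 1 in Appendix E.2). If the tangent kernel is non-singular there, then $\operatorname{rank}H=nk$, so $\kappa\ge n$ and $N\le\sqrt{2\rho}$. This restriction applies to every row of Table 1. The next section shows that the dependence on $\kappa$ cannot be improved.

## 5 Matching Lower Bounds

We say that an algorithm *attains $\alpha$* on a class of datasets if, on each of them, its output has risk at most $\alpha L_0$ with probability at least $1/2$. There is no restriction on its running time.

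**Theorem 5.1 (The exponent is optimal).** *Let $k\le p$ be a positive integer. Consider least-squares datasets for a linear model with $k$ outputs that satisfy Assumptions 2.2, 3.1, 4.1 and 4.3 with $r=k$ and $M=0$. If a $\rho$-zCDP algorithm attains $\alpha$ on this class, then*
$$\alpha\ge\exp\Big(-\frac{(N+\sqrt{2\rho}+1.2)^2}{k}\Big).$$

**Theorem 5.2 (The threshold is necessary).** *Let $m\le n$ be a positive integer. Set $\beta=3$, $\mu=m/(4n)$, $L_0=m/(2n)$, $R=16$ and $k=M=1$. If a $\rho$-zCDP algorithm attains $1/4$ on the datasets that satisfy Assumptions 2.2, 4.1 and 4.3, then $N\ge\sqrt p/68-0.1$.*

*Proof.* Both theorems are proved in Appendix F. □

**Corollary 5.3 (Exact exponent).** *Fix $\beta,\mu,L_0,R,M,\rho$ and an integer $k$. Let $n\to\infty$ with $k\le p=o(n^2/\ln n)$. Let $\alpha_n$ be the infimum of the values attained by $\rho$-zCDP algorithms under Assumptions 2.2, 4.1 and 4.3. Then*
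$$\lim_{n\to\infty}\frac{\ln(1/\alpha_n)}{n^2}=\frac{2\rho}{\kappa^2k}.$$
*Under Assumptions 2.2 and 3.1 instead, with $r$ fixed and any $p\ge r$, the limit is $2\rho/(\kappa^2r)$.*

*Proof.* Take $\tau=\sqrt{2\ln(2n+10)}$. In the first case $J=O(\ln n)$, so $N_1=o(n)$. Combine Theorem 5.1 with Theorem 4.5, or with Theorem 3.2 in the second case. □

The range of $p$ includes over-parameterized models with $p\gg n$. Under replacement adjacency, the lower bounds still hold and our algorithms can be run with budget $\rho/4$. This determines the exponent within a factor of four.

## 6 Conclusion

Under zCDP, the optimal empirical risk of a smooth interpolating model has exponent $2\rho n^2/(\kappa^2k)$, where $k$ is the number of outputs. Gradient descent with decaying noise and a cumulative budget attains it. The number of parameters affects only the sample size at which this rate begins.

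**Limitations and future work.** Our upper bounds hold for both zCDP and $(\epsilon,\delta)$-DP, but optimality is proved only for zCDP. Replacing $p$ by $k$ requires Assumption 4.3. We do not determine the leading constant under replacement adjacency, or for PL losses without that assumption. The analysis uses full batches, exact arithmetic and known problem constants. Extending it to mini-batches is left open.

## A Error Bound and Noise Concentration

All risk proofs analyze the *unclipped run*, which uses the same noise as Algorithm 1 but sets $\tilde s_i^{(t)}=s_i^{(t)}$. Define the energy of record $i$ in that run as $E_i=\sum_{t<T}\|s_i^{(t)}\|^2$. If $E_i\le2\rho$ for every $i$, then the two runs coincide, by induction on $t$.

For $q=\sqrt{1-h}$ we repeatedly use
$$h\sum_{t\ge0}q^{2t}=1,\qquad h\sum_{t\ge0}q^t=1+q\le2,\qquad q^{2T}\le e^{-hT}.$$

The first lemma is the local form of a standard fact (Karimi et al., 2016).

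**Lemma A.1.** *Let Assumptions 2.2 and 4.1 hold. Suppose the closed ball of radius $\sqrt{2\mathcal L(w)/\mu}$ around $w$ lies in $\mathcal B$. Then some $z\in\mathcal S$ satisfies*
$$\|w-z\|\le\sqrt{2\mathcal L(w)/\mu}\le\|\nabla\mathcal L(w)\|/\mu.$$
*Consequently, $\|\nabla\ell_i(w)\|\le\beta\sqrt{2\mathcal L(w)/\mu}\le\kappa\|\nabla\mathcal L(w)\|$ for all $i$.*

*Proof.* Follow the gradient flow from $w$. While it is in $\mathcal B$ and $\mathcal L>0$,
$$\frac{d}{dt}\sqrt{2\mathcal L/\mu}=-\frac{\|\nabla\mathcal L\|^2}{\sqrt{2\mu\mathcal L}}\le-\|\nabla\mathcal L\|.$$
The path therefore has length at most $\sqrt{2\mathcal L(w)/\mu}$. It stays in the closed ball and converges to a point $z$. Along it, $\mathcal L$ decays at least as fast as $e^{-2\mu t}$, so $z\in\mathcal S$. The other claims follow from the PL inequality, smoothness and $\nabla\ell_i(z)=0$. □

We use Gaussian concentration in the following form (Boucheron et al., 2013, Theorem 5.6). A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\Lambda\tau$ with probability at most $e^{-\tau^2/2}$.

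**Lemma A.2 (Energy of a contracting recursion).** *Let $h\in(0,1)$ and $q=\sqrt{1-h}$. Let $P$ be the orthogonal projection onto a subspace $V\subseteq\mathbb R^p$. Fix $u_0\in V$ and $q$-Lipschitz maps $\Phi_t:V\to V$ with $\Phi_t(0)=0$. With independent standard Gaussian vectors $\xi_t$, define*
$$u_{t+1}=\Phi_t(u_t)+\sqrt h\,P\xi_t.$$
*Fix a matrix $A$ with $\|A\|\le1$ and weights $c_t\in[0,1]$. Let $K=\dim V$; if all $\Phi_t$ are linear, one may instead take $K=\|A\|_F^2$. Each of the following holds with probability at least $1-e^{-\tau^2/2}$:*
$$\Big(h\sum_{t<T}c_t\|Au_t\|^2\Big)^{1/2}\le\Big(Kh\sum_{t<T}c_t\Big)^{1/2}+\|u_0\|+2\tau,\tag{A.1}$$
$$\|Au_T\|\le\sqrt K+\|u_0\|+\tau.\tag{A.2}$$

*Proof.* Replacing $u_0$ by $0$ moves $u_t$ by at most $q^t\|u_0\|$. This changes each left side by at most $\|u_0\|$, so we may assume $u_0=0$.

We have $\mathbb E\|u_{t+1}\|^2\le q^2\mathbb E\|u_t\|^2+h\dim V$, so $\mathbb E\|u_t\|^2\le\dim V$. In the linear case, the same induction gives $\mathbb E u_tu_t^\top\preceq I$. In both cases $\mathbb E\|Au_t\|^2\le K$. By Jensen's inequality, the mean of each left side is at most the first term on its right.

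If the noise vectors are changed by $(\Delta_j)$, then $u_t$ changes by at most $\sqrt h\sum_{j<t}q^{t-1-j}\|\Delta_j\|$. By Young's convolution inequality, the left side of (A.1) is Lipschitz in the whole noise sequence with constant $h\sum_jq^j\le2$. By Cauchy–Schwarz, the left side of (A.2) is 1-Lipschitz. Gaussian concentration completes the proof. □

By symmetry, the lemma also holds with $-\xi_t$ in place of $\xi_t$.

## B Proof of Theorem 3.2

Fix $w^*\in\mathcal S$. Let $P$ project onto the $r$-dimensional space $V$ orthogonal to $\mathcal S$, and put $u_t=P(w_t-w^*)/(Dq^t)$. Strong convexity gives $\|u_0\|\le1$. In the unclipped run,
$$u_{t+1}=\Phi_t(u_t)-\sqrt h\,P\xi_t,\qquad \Phi_t(u)=\frac1q\Big(u-\frac{\eta\nabla\mathcal L(w^*+Dq^tu)}{Dq^t}\Big).$$
Since $\eta\le1/\beta$, a gradient step on a $\mu$-strongly convex, $\beta$-smooth function is $(1-\eta\mu)$-Lipschitz. Hence $\Phi_t$ is Lipschitz on $V$ with constant $(1-h)/q=q$. Apply Lemma A.2 with $A=I$ and $c_t=1$. With probability at least $1-2e^{-\tau^2/2}$,
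$$\Big(h\sum_{t<T}\|u_t\|^2\Big)^{1/2}\le\sqrt{rhT}+1+2\tau\le N-1,\qquad\|u_T\|\le\sqrt r+1+\tau.$$

**No clipping.** The distance from $w_t$ to $\mathcal S$ is $Dq^t\|u_t\|$. Smoothness therefore gives $\|s_i^{(t)}\|\le\kappa\sqrt h\|u_t\|/(nq)$. Since $q\ge1-h\ge1-1/N$,
$$\sqrt{E_i}\le\frac{\kappa(N-1)}{nq}\le\frac{\kappa N}{n}=\sqrt{2\rho}.$$

**Final risk.** We have $\mathcal L(w_T)\le\frac\beta2D^2q^{2T}\|u_T\|^2\le\kappa L_0e^{-hT}\|u_T\|^2$. The claim follows from $hT\ge(N-2-2\tau)^2/r-h$ and $e^h\le2$. □

## C Proof of Theorem 3.3

The output is a function of the transcript $o=(o_0,\dots,o_{T-1})$. Given $o_0,\dots,o_{t-1}$, the iterates up to $w_t$ are fixed, and $\tilde s_i^{(t)}$ depends only on record $i$.

Let $m_t$ and $m_t'$ be the conditional means of $o_t$ under two adjacent datasets. A null record contributes zero, so the budget ensures $\sum_t\|m_t-m_t'\|^2\le2\rho$ for every transcript. For the standard Gaussian density $\varphi$,
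$$\varphi(o_t-m_t)^\lambda\varphi(o_t-m_t')^{1-\lambda}=\varphi\big(o_t-\lambda m_t-(1-\lambda)m_t'\big)\,e^{\lambda(\lambda-1)\|m_t-m_t'\|^2/2}.$$
Multiply over $t$. The product of the exponential factors is at most $e^{\lambda(\lambda-1)\rho}$. The remaining product integrates to one, as one sees by integrating $o_{T-1},\dots,o_0$ in that order. Hence $\mathrm D_\lambda\le\lambda\rho$.

Under replacement, the triangle inequality gives $\sum_t\|m_t-m_t'\|^2\le8\rho$, and the same argument gives $4\rho$-zCDP. Under (1),
$$4\rho+2\sqrt{4\rho\ln(1/\delta)}=\frac{\epsilon^2}{16\ln(1/\delta)}+\frac\epsilon2\le\epsilon.\qquad\square$$

## D Proof of Theorem 4.2

Put $b=3(\sqrt p+\tau)$, so that $\sigma_0=\mu D/(4b)$. In the unclipped run, let $G_t=\nabla\mathcal L(w_t)$ and $e_t=v_t-G_t$. For a sequence $x=(x_t)$ and $\nu\in\{q,q^2\}$, write
$$|x|_{\nu,j}=\Big(h\sum_{t<j}\nu^{-t}\|x_t\|^2\Big)^{1/2}.$$

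### D.1 Noise and descent

The update gives $e_0=\sigma_0\xi_0$ and $e_t=q^2e_{t-1}+\sigma_t\xi_t$. Thus $u_t=e_t/(\sigma_0q^t)$ satisfies $u_0=\xi_0$ and $u_t=qu_{t-1}+\sqrt h\,\xi_t$.

We have $\|\xi_0\|\le\sqrt p+\tau$ except with probability $e^{-\tau^2/2}$. Conditionally on $\xi_0$, apply (A.1) with $A=I$, once with $c_t=q^t$ and once with $c_t=1$. With probability at least $1-3e^{-\tau^2/2}$,
$$|e|_{q,T}\le\sigma_0b=\frac{\mu D}4,\qquad|e|_{q^2,T}\le\sigma_0Y,\quad\text{where } Y=\sqrt{phT}+b.\tag{D.1}$$
The rest of the proof is deterministic on this event.

Suppose $w_0,\dots,w_j\in\mathcal B$ for some $j\le T$. For $t<j$, smoothness and the PL inequality give
$$\mathcal L(w_{t+1})\le\mathcal L(w_t)-\frac{\|G_t\|^2}{2\beta}+\frac{\|e_t\|^2}{2\beta}\le q^2\mathcal L(w_t)-\frac{\|G_t\|^2}{4\beta}+\frac{\|e_t\|^2}{2\beta}.$$
Bound $q^2$ by $\nu$, multiply by $4\beta h\nu^{-t}=2\mu\nu^{-t}$, and sum over $t<j$. Since $2\mu L_0=\mu^2D^2$,
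$$2\mu\nu^{1-j}\mathcal L(w_j)+|G|_{\nu,j}^2\le\mu^2D^2+2|e|_{\nu,j}^2.\tag{D.2}$$

### D.2 Bounded trajectory

We use induction on $j$, with the hypothesis $w_0,\dots,w_j\in\mathcal B$. By (D.1), the right side of (D.2) with $\nu=q$ is at most $\frac98\mu^2D^2$. Hence $\mathcal L(w_j)\le\frac98L_0$, which for $j=0$ holds by assumption. Also $|v|_{q,j}\le(\sqrt{9/8}+\frac14)\mu D\le\frac43\mu D$. By Cauchy–Schwarz,
$$\|w_j-w_0\|\le\frac1\beta\sum_{t<j}\|v_t\|\le\frac{\sqrt2}{\beta h}|v|_{q,j}\le\frac{8\sqrt2}3D<4D.$$
So Lemma A.1 applies at $w_j$ and gives $\|G_j\|\le1.1\beta D$. If $j<T$, then (D.1) gives $\|e_j\|\le\mu D/(4\sqrt h)\le\beta D$. Therefore $\|w_{j+1}-w_0\|\le6.1D<R$, which completes the induction.

In particular, $\|w_T-w_0\|\le4D$, inequality (D.2) holds with $j=T$, and Lemma A.1 applies at every iterate.

### D.3 No clipping and final risk

By Lemma A.1, $\|s_i^{(0)}\|\le\beta D/(n\sigma_0)=4\kappa b/n$. For $t\ge1$,
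$$\|g_i^{(t)}-ag_i^{(t-1)}\|\le\beta\|w_t-w_{t-1}\|+h\|g_i^{(t-1)}\|\le\|v_{t-1}\|+\tfrac12\|G_{t-1}\|\le\tfrac32\|G_{t-1}\|+\|e_{t-1}\|.$$
By (D.1) and (D.2), $|G|_{q^2,T}\le\sigma_0(4b+\sqrt2\,Y)$. Since $1/(hq)\le2\sqrt2\,\kappa$,
$$\Big(\sum_{1\le t<T}\|s_i^{(t)}\|^2\Big)^{1/2}\le\frac{\frac32|G|_{q^2,T}+|e|_{q^2,T}}{n\sigma_0hq}\le\frac\kappa n(17b+9Y).$$
Thus $\sqrt{E_i}\le\frac\kappa n(30b+9\sqrt{phT})$. Both $30b$ and $9\sqrt{phT}$ are at most $N/2$, so $E_i\le2\rho$.

Finally, use (D.2) with $\nu=q^2$, together with $Y^2/b^2\le2+2hT/9$:
$$\mathcal L(w_T)\le q^{2T-2}L_0\Big(1+\frac{Y^2}{8b^2}\Big)\le2e^{-hT}L_0\Big(\frac54+\frac{hT}{36}\Big)\le3L_0e^{-hT/2}.$$
Since $hT\ge N^2/(324p)-\frac12$, this is at most $3e^{1/4}L_0e^{-N^2/(648p)}$. Since $N^2/p\ge180^2$, it is at most $L_0e^{-N^2/(700p)}$. □

## E Proofs of Lemma 4.4 and Theorem 4.5

### E.1 Proof of Lemma 4.4

In each case we take $H_i$ to be the derivative of $\nabla\ell_i$ at $z$. Smoothness gives $\|H_i\|\le\beta$, so it suffices to check the remainder bound and $\operatorname{rank}H_i\le k$.

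In case 1, let $\phi(w)=f(w;x_i)-y_i$ and let $F$ be its Jacobian. Put $H_i=F(z)^\top F(z)$, which has rank at most $k$. If $\bar F$ is the average of $F$ over the segment from $w'$ to $w$, then
$$\nabla\ell_i(w)-\nabla\ell_i(w')=(F(w)-F(w'))^\top\phi(w)+F(w')^\top\bar F\,(w-w').$$
Since $\phi(z)=0$, the first term has norm at most $\Lambda_1\Lambda_2\|w-z\|\|w-w'\|$. Also $\|F(w')^\top\bar F-H_i\|\le2\Lambda_1\Lambda_2\max\{\|w-z\|,\|w'-z\|\}$. This gives the remainder bound.

In cases 2 and 3, the remainder bound follows by integrating the Hessian along the segment. In case 2, $f(z;x_i)$ minimizes $\ell(\cdot,y_i)$, so the gradient of $\ell$ vanishes there. The chain rule then gives $H_i=F(z)^\top(\nabla^2\ell)F(z)$, which has rank at most $k$. In case 3 the rank bound is trivial. □

### E.2 Proof of Theorem 4.5

Privacy follows from Theorem 3.3 and composition, because $\rho_1+\rho_2\le\rho$. The step count follows from the two choices of $T$.

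Put $d=De^{-J}$, and let $w_0'$ be the starting point of the local phase. With probability at least $1-3e^{-\tau^2/2}$,
$$\|w_0'-w_0\|\le 4D\le R/2,\qquad\mathcal L(w_0')\le\frac{\mu d^2}2,\qquad d\Big(\frac M\mu+\frac1R\Big)\le Q^{-10}.\tag{E.1}$$
This is immediate if $J=0$. Otherwise it follows from Theorem 4.2 and $N_1^2/(700p)\ge2J$.

Condition on such a point $w_0'$. From now on, $h,q,\eta,T$ and $\xi_t$ refer to the local phase. Let $w_t'$ be its unclipped iterates and $G_t=\nabla\mathcal L(w_t')$. Note that $Q\ge12$ and $1/Q\le h\le1/11$.

By Lemma A.1, there is $z\in\mathcal S$ with $\|w_0'-z\|\le d$. Let $H_i$ be the matrices of Assumption 4.3 at $z$, and let $H=\frac1n\sum_iH_i$. These do not depend on the noise of the local phase. Set
$$\bar d=Q^4d,\qquad\omega=Q^{-5}.$$
By (E.1), the closed ball of radius $2\bar d$ around $z$ lies in $\mathcal B$, and $2M\bar d\le\omega\mu$. For $w,w'$ in this ball,
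$$\|\nabla\ell_i(w)-\nabla\ell_i(w')-H_i(w-w')\|\le\omega\mu\|w-w'\|.\tag{E.2}$$
By averaging, the same bound holds for $\mathcal L$ and $H$.

**Step 1: The Hessians.** Non-negativity and smoothness give $0\preceq H_i\preceq\beta I$. Expanding the PL inequality at $z+tv$ as $t\to0$ gives $\|Hv\|^2\ge\mu\,v^\top Hv$ for every $v$. So every non-zero eigenvalue of $H$ lies in $[\mu,\beta]$, and $\|H^+\|\le1/\mu$.

Let $V$ be the range of $H$, and let $P=HH^+$ be the projection onto it. Since $0\preceq H_i\preceq nH$, we have $H_iP=H_i$. The triangle inequality gives $\|H\|_F^2\le k\beta^2$.

**Step 2: The full gradient nearly determines each sample-wise gradient.** Let $\|w-z\|\le\bar d$ and $G=\nabla\mathcal L(w)$. We claim that
$$\|G\|\le2\|HH^+G\|,\qquad\|\nabla\ell_i(w)-H_iH^+G\|\le4\kappa\omega\beta\|H^+G\|.\tag{E.3}$$

There is $\bar w\in\mathcal S$ with $\|w-\bar w\|\le\min\{\bar d,\|G\|/\mu\}$. Indeed, if $\sqrt{2\mathcal L(w)/\mu}\ge\bar d$ we can take $\bar w=z$, and otherwise Lemma A.1 applies. By (E.2),
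$$\nabla\ell_i(w)=H_i(w-\bar w)+e_i,\qquad G=H(w-\bar w)+e,\qquad\|e_i\|,\|e\|\le\omega\|G\|.$$
Hence $\|(I-P)G\|\le\omega\|G\|\le\|G\|/2$, which gives the first claim. Since $H_iH^+H=H_i$,
$$\nabla\ell_i(w)-H_iH^+G=e_i-H_iH^+e.$$
The right side has norm at most $(1+\kappa)\omega\|G\|$. Together with $\|G\|\le2\beta\|H^+G\|$, this gives the second claim.

**Step 3: A Gaussian reference process.** Define $\hat u_t=H^+G_t/(dq^t)$. Applying (E.2) to $w_0'$ and $z$ gives $\|\hat u_0\|\le1+\omega\le2$. Define also
$$u_0=\hat u_0,\qquad u_{t+1}=q^{-1}(I-\eta H)u_t-\sqrt h\,P\xi_t.$$
By Step 1 and $\eta\beta\le1$, the map $q^{-1}(I-\eta H)$ has norm at most $q$ on $V$.

Apply the linear case of Lemma A.2 with $A=H_i/\beta$ for each $i$, and with $A=H/\beta$. Apply Gaussian concentration to $X=(\sum_{t<T}\|\xi_t\|^2)^{1/2}$. With probability at least $1-(n+2)e^{-\tau^2/2}$,
$$\Big(h\sum_{t<T}\frac{\|H_iu_t\|^2}{\beta^2}\Big)^{1/2}\le\sqrt{khT}+2+2\tau\quad\text{for all }i,\tag{E.4}$$
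$$\|Hu_T\|\le\beta(\sqrt k+2+\tau),\qquad X\le\sqrt{pT}+\tau.\tag{E.5}$$
We work on this event. We have $\sqrt{pT}\le N\sqrt{p(\kappa+N)}\le Q^2/2$ and $\tau\le Q/2$, so $X\le Q^2-3$. By Cauchy–Schwarz, $\|u_t\|\le2+X\le Q^2-1$ for all $t\le T$.

**Step 4: The run follows the reference process.** We prove by induction that, for all $t\le T$,
$$\|w_t'-z\|\le\bar d,\qquad\|\hat u_t-u_t\|\le1/Q.\tag{E.6}$$
This holds at $t=0$. Suppose it holds at all $j\le t$, where $t<T$. For these $j$ we have $\|\hat u_j\|\le Q^2$, so (E.3) gives $\|G_j\|\le2\beta dq^jQ^2$. The update is
$$w_{j+1}'-w_j'=-\eta G_j-\sqrt h\,dq^{j+1}\xi_j,$$
and its norm is at most $3Q^2dq^j$. Since $\sum_jq^j\le2Q$,
$$\|w_{t+1}'-z\|\le d+6Q^3d\le\bar d.$$

We can now apply (E.2) to each step $j\le t$:
$$G_{j+1}=G_j+H(w_{j+1}'-w_j')+e_j',\qquad\|e_j'\|\le3\omega\mu Q^2dq^j.$$
Multiply by $H^+/(dq^{j+1})$, and use $H^+H=P$ and $PG_j=dq^jH\hat u_j$. This gives
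$$\hat u_{j+1}=q^{-1}(I-\eta H)\hat u_j-\sqrt h\,P\xi_j+\frac{H^+e_j'}{dq^{j+1}}.$$
Hence $\|\hat u_{j+1}-u_{j+1}\|\le q\|\hat u_j-u_j\|+3\omega Q^2/q$. Summing the geometric series gives
$$\|\hat u_{t+1}-u_{t+1}\|\le6\omega Q^3/q\le7Q^{-2}\le1/Q,$$
which proves (E.6).

**Step 5: No clipping.** By (E.3), (E.6) and $4\kappa\omega Q^2\le1/Q$,
$$\|\nabla\ell_i(w_t')\|\le\beta dq^t\Big(\frac{\|H_iu_t\|}\beta+\frac2Q\Big),\qquad\text{so}\qquad\|s_i^{(t)}\|\le\frac{\kappa\sqrt h}{nq}\Big(\frac{\|H_iu_t\|}\beta+\frac2Q\Big).$$
Now use (E.4), $\sqrt{hT}\le Q$ and $q\ge1-1/N_2$:
$$\sqrt{E_i}\le\frac\kappa{nq}\big(\sqrt{khT}+4+2\tau\big)\le\frac{\kappa(N_2-1)}{nq}\le\frac{\kappa N_2}n=\sqrt{2\rho_2}.$$
Thus no record is clipped, and $\hat w=w_T'$.

**Step 6: Final risk.** By (E.3), (E.5) and (E.6),
$$\|G_T\|\le2dq^T\|H\hat u_T\|\le2\beta dq^T(\sqrt k+3+\tau).$$
The PL inequality and $\mu d^2/2\le L_0$ then give
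$$\mathcal L(\hat w)\le\frac{\|G_T\|^2}{2\mu}\le4\kappa^2(\sqrt k+3+\tau)^2L_0\,e^{-hT}.$$
Finally, $hT\ge(N_2-5-2\tau)^2/k-h$ and $4e^h\le5$. The failure probabilities of the two phases sum to at most $(n+5)e^{-\tau^2/2}$. □

## F Proofs of Theorems 5.1 and 5.2

**Lemma F.1 (Packing).** *Let $\mathcal M$ be $\rho$-zCDP, and let $\psi$ be a random parameter. Suppose each dataset $\mathcal D_\psi$ has at most $m$ non-null records. Suppose the jointly measurable sets $U_\psi\subseteq\mathbb R^p$ satisfy $\mathbb P(\mathcal M(\mathcal D_\psi)\in U_\psi)\ge\frac12$ for every value of $\psi$. If $\Gamma\ge0$ and $\mathbb P_\psi(w\in U_\psi)\le e^{-\Gamma}$ for every $w$, then*
$$\sqrt{2\Gamma}\le m\sqrt{2\rho}+1.2.$$

*Proof.* Let $\pi_\psi$ be the law of $\mathcal M(\mathcal D_\psi)$, and let $\pi$ be the law on the all-null dataset. Group privacy gives $\mathrm D_\lambda(\pi_\psi\|\pi)\le\lambda m^2\rho$. By Hölder's inequality,
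$$2^{-\lambda/(\lambda-1)}\le\pi_\psi(U_\psi)^{\lambda/(\lambda-1)}\le e^{\lambda m^2\rho}\,\pi(U_\psi).$$
By Fubini's theorem, $\mathbb E_\psi\pi(U_\psi)\le e^{-\Gamma}$. Hence $\Gamma\le\lambda m^2\rho+\frac\lambda{\lambda-1}\ln2$. Taking $\lambda=1+\sqrt{\ln2/(m^2\rho)}$ gives $\Gamma\le(m\sqrt\rho+\sqrt{\ln2})^2$. The claim follows from $\sqrt{2\ln2}<1.2$. □

### F.1 Proof of Theorem 5.1

We may assume $0<\alpha<1$, since an algorithm that attains $0$ attains every positive value. Let $\Pi:\mathbb R^p\to\mathbb R^k$ select the first $k$ coordinates, and let $m=\lceil n/\kappa\rceil\le n$. Draw $\psi$ uniformly from the ball of radius $D$ in $\mathbb R^k$. Let $\mathcal D_\psi$ consist of $n-m$ null records and $m$ records with loss
$$\frac{n\mu}{2m}\|\Pi(w-w_0)-\psi\|^2.$$
Each sample-wise Hessian is constant, with rank at most $k$ and norm at most $n\mu/m\le\beta$. Also $\mathcal L(w)=\frac\mu2\|\Pi(w-w_0)-\psi\|^2$ and $\mathcal L(w_0)\le L_0$. So all four assumptions hold.

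The risk is at most $\alpha L_0$ exactly on $U_\psi=\{w:\|\Pi(w-w_0)-\psi\|\le\sqrt\alpha D\}$. Comparing volumes gives $\mathbb P_\psi(w\in U_\psi)\le\alpha^{k/2}$. By Lemma F.1,
$$\sqrt{k\ln(1/\alpha)}\le m\sqrt{2\rho}+1.2\le N+\sqrt{2\rho}+1.2.\qquad\square$$

### F.2 Proof of Theorem 5.2

Translate so that $w_0=0$. The parameters give $D=2$, $R=8D$ and $N=m\sqrt{2\rho}/12$. Draw $\psi$ uniformly from the unit sphere of $\mathbb R^p$. Let $\mathcal D_\psi$ consist of $n-m$ null records and $m$ records with loss $\frac12\phi^2$, where
$$\phi(w)=1-\langle\psi,w\rangle+\|w\|^2/64.$$

On $\mathcal B$ we have $\frac12\le\|\nabla\phi\|\le\frac32$ and $|\phi|\le21$. The Hessian $\nabla\phi\nabla\phi^\top+\phi I/32$ of the loss therefore has norm below $3$. Since $\mathcal L=\frac m{2n}\phi^2$, we have $\mathcal L(0)=L_0$ and
$$\|\nabla\mathcal L\|^2\ge\frac{m^2}{4n^2}\phi^2=2\mu\mathcal L\quad\text{on }\mathcal B.$$
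Case 1 of Lemma 4.4, with $\Lambda_1=\frac32$ and $\Lambda_2=\frac1{32}$, gives Assumption 4.3 with $k=M=1$.

Let $U_\psi=\{w\in\mathbb R^p:\mathcal L(w)\le L_0/4\}$. Every $w\in U_\psi$ has $\phi(w)\le\frac12$, so $w\ne0$ and
$$\langle\psi,w\rangle\ge\frac12+\frac{\|w\|^2}{64}\ge\frac{\|w\|}{\sqrt{32}}.$$
For a unit vector $v$ and $0\le t<1$, the spherical cap bound states that $\mathbb P(\langle\psi,v\rangle\ge t)\le e^{-pt^2/2}$ (Ball, 1997, Lemma 2.2). Hence $\mathbb P_\psi(w\in U_\psi)\le e^{-p/64}$ for every $w$. Lemma F.1 gives $\sqrt{p/32}\le12N+1.2$, and so $N\ge\sqrt p/68-0.1$. □
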